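# The Depth of Local Maxima in the Likelihood of Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srebro conjectured that the population likelihood of a uniform mixture of $M$ spherical Gaussians has no bad local maxima. Jin, Zhang, Balakrishnan, Wainwright and Jordan disproved this with local maxima that are arbitrarily worse than the truth. We show that the conjecture nevertheless holds up to an error that vanishes as $M$ grows. For every such mixture, in every dimension and with no separation assumption, every parameter is joined to a global maximum by a path along which the log-likelihood falls by at most $(\log M)^{-\Omega(1)}$. The logarithmic rate is correct: we construct local maxima of depth $(\log M)^{-O(1)}$. Local maxima whose likelihood gap exceeds a universal constant are much shallower, with depth $O(\log M/M)$. Finally, moving one center at a time brings the likelihood within a universal constant of its maximum, at a geometric rate and from any initialization.

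## 1 Introduction

Gaussian mixture models are usually fitted by local search on the likelihood, most often by the EM algorithm. Srebro [15] asked whether this is justified in the most favorable setting: equal weights, identity covariances, the correct number $M$ of components, and infinitely many samples. For $M=2$ it is [6, 19]. For $M\ge3$, Jin et al. [11] constructed local maxima with an arbitrarily large likelihood gap, and mixtures on which randomly initialized EM succeeds with probability only $e^{-\Omega(M)}$.

Later work has obtained positive results by restricting the mixture or by changing the model. Under a separation condition, Chen et al. [5] describe the combinatorial form of all local maxima. Katsevich and Bandeira [13] relate the landscape to moment matching when the signal is weak. Zhou et al. [21] prove global convergence for well-separated mixtures fitted with order $M\log M$ components. Balanov and Bendory [2] show that bad local maxima disappear in one dimension when the weights are also estimated. None of these results describes the original landscape for a general mixture.

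We study that landscape through the *depth* of a local maximum, which is the amount of likelihood that must be given up in order to reach a global maximum. The gap measures how bad a trap is, whereas the depth measures how hard it is to leave. For instance, depth determines the admissible cooling schedules in simulated annealing [10].

**A mixture of three Gaussians.** In the example of [11], the true centers are $(-R,R,\gamma R)$ with $\gamma$ large, and there is a local maximum near $(0,\gamma R,\gamma R)$. Its gap is of order $R^2$. However, carrying one of the duplicated centers to the left costs only about $\frac13\log2$, however large $R$ is. One may suspect that this is special to the example. When components overlap, no center need be redundant, and an escape may require most of the centers to move.

Our first result is that deep traps do not exist. The largest possible depth, over all dimensions and all mixtures with $M$ components, tends to zero as $M\to\infty$. We show that it is $(\log M)^{-\Theta(1)}$. Our second result is that the arbitrarily bad maxima of [11] are necessarily among the shallow ones: beyond a constant gap, the depth is $O(\log M/M)$. Our last result shows that they are also removed by relocating single centers, a move in the spirit of split-and-merge EM [17].

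Approximate connectivity of level sets is known for wide neural networks [8], where it comes from having spare units. Here the model has exactly as many components as the truth. For $k$-median and $k$-means, single swaps give constant-factor approximations [1, 9, 12], and we borrow the pairing argument of that literature. Our guarantee is additive and free of the dimension, which requires a new estimate of the cost of deleting a center.

Section 2 sets up the problem, Section 3 states the results, and Section 4 proves them. Technical lemmas are proved in the appendix.

## 2 Background and Preliminaries

We write $a\lesssim b$ when $a\le Cb$ for a universal constant $C$. In particular, constants never depend on $M$, the dimension, or the mixture. Throughout, $M\ge2$,
$$\rho=\sqrt{\log M},\qquad \mathrm{sp}(x)=\log(1+e^x),$$
and $\log_\pm$ denote the positive and negative parts of the logarithm. We use Gaussian concentration for Lipschitz functions, Gaussian integration by parts, and Prékopa's theorem [14] that marginals of log-concave functions are log-concave.

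### 2.1 Gaussian mixture models

Let $\phi_\theta$ be the density of $\mathcal N(\theta,I_d)$. A *configuration* $\mu=(\mu_1,\dots,\mu_M)$ has density $p_\mu=\frac1M\sum_i\phi_{\mu_i}$. The data follow $p^*=p_{\mu^*}$, where $\mu^*$ is arbitrary. We write $\mathbb E_j$ for expectation over $X=\mu_j^*+Z$ with $Z$ standard normal, and $\mathbb E$ when the index $j=J$ is also uniformly random.

The population log-likelihood is $\mathcal L(\mu)=\mathbb E\log p_\mu(X)$, and the *gap* is
$$F(\mu)=\mathcal L(\mu^*)-\mathcal L(\mu)=\mathbb E\log r,\qquad r=p^*/p_\mu .$$
The global maxima are the permutations of $\mu^*$ [20]. Since $\mathbb E[1/r]\le1$, we have
$$\mathbb E(\log_-r)^2\lesssim1,\qquad \mathbb E\log_+r\le F+1,\qquad \mathbb E\min(\log r,1)\ge0. \tag{1}$$

### 2.2 Depth

**Definition.** The *depth* of $\mu$ is the infimum of those $h\ge0$ for which a continuous path joins $\mu$ to a global maximum within $\{\mathcal L\ge\mathcal L(\mu)-h\}$.

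It is convenient to allow centers at $\infty$, with $\phi_\infty=0$. Then $F$ is continuous, with values in $[0,\infty]$, on the compact manifold $(\mathbb R^d\cup\{\infty\})^M$.

This does not change the depth of a finite configuration. For $d\ge2$, the added set has codimension at least two. For $d=1$, perturb the path so that centers cross $\infty$ finitely often and one at a time. At each crossing, carry the center along the real line instead. This does no harm, because a center that is present only adds to the density. For the same reason, a local minimum of $F$ has no center at $\infty$.

### 2.3 Membership weights and deletion costs

The membership weights are $w_i=\phi_{\mu_i}/(Mp_\mu)$ and $w_j^*=\phi_{\mu^*_j}/(Mp^*)$. Deleting center $i$ lowers the log-density by
$$\ell_i=-\log(1-w_i).$$
Let $\eta(j)$ index a center nearest to $\mu_j^*$, and let $D_j$ be its distance from $\mu_j^*$. Under $\mathbb E_j$ we put
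$$v_i=\mu_i-\mu_j^*,\qquad \xi_i=\log\frac{\phi_{\mu_i}}{\phi_{\mu_j^*}}=\langle Z,v_i\rangle-\tfrac12|v_i|^2,\qquad S=\sum_ie^{\xi_i}.$$
Note that $\mathbb E_je^{\xi_i}=1$ and $1/S\le r$.

We record two elementary estimates. First, if $|v_i|=D_j+g$ with $g>0$, and $A=2D_j+g$, then
$$\mathbb E_jw_i\le\mathbb E_j\ell_i\le\mathbb E_j\,\mathrm{sp}(\xi_i-\xi_{\eta(j)})\le(2A/g)\,e^{-g^2/8}. \tag{2}$$
Indeed, $\xi_i-\xi_{\eta(j)}$ is Gaussian with mean $-gA/2$ and standard deviation at most $A$, and $\mathrm{sp}(Ax)\le(2A/g)e^{gx/2}$. In particular,
$$D_j\lesssim\rho\quad\Longrightarrow\quad \mathbb E_j\sum_iw_i|v_i|\lesssim\rho. \tag{3}$$
Second, apply Jensen's inequality to $\log S\le\theta^{-1}\log\sum_ie^{\theta\xi_i}$, with $\theta=1$ and with $\theta=\rho/D_j$. This gives
$$\mathbb E_j\log S\le\log M,\qquad \mathbb E_j\log S\le-\tfrac12D_j^2+2\rho D_j\quad\text{if }D_j\ge\rho. \tag{4}$$

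## 3 Main results

### 3.1 Structural properties

**Theorem 1.** There are universal constants $C,c>0$ such that, for every $d$, $M$ and $\mu^*$, every configuration has depth at most $C(\log M)^{-c}$.

Equivalently, $\mathcal L$ is uniformly within $C(\log M)^{-c}$ of the function $\mathcal L-\mathrm{depth}$, for which every connected component of every strict superlevel set contains a global maximum.

The idea is that $\mathcal L$ is concave in the mixing measure, so the gap of $(1-s)p_\mu+sp^*$ is at most $(1-s)F(\mu)$. We imitate this interpolation with only $M$ centers, by giving each fitted center a time at which it leaves and each true center a time at which it arrives. Where the posterior sits on a few centers, their times must nearly agree. Where it is diffuse, the fitted and true times must have the same distribution. One Gaussian field achieves both. It is indexed by the centers, after each has been given a private coordinate that records its posterior entropy.

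**Theorem 2.** There are universal constants $C_0,C$ such that, for every $d$, $M$ and $\mu^*$, every configuration with gap at least $C_0$ has depth at most $C\log M/M$.

For smaller gaps, the rate in Theorem 1 cannot be improved beyond a power of $\log M$.

**Theorem 3.** There is a universal constant $C$ such that, for infinitely many $M$, some mixture in dimension $O(\log^5M)$ has a local maximum $\mu$ of depth at least $(\log M)^{-C}$. Moreover, consider any sequence of configurations from $\mu$ to a global maximum in which each step changes at most $M/2$ centers. Some term of the sequence has log-likelihood at most $\mathcal L(\mu)-(\log M)^{-C}$.

These traps are collective. We build a ferromagnet on a hypercube out of small groups of centers with two states each. One pure phase is the truth, the other is slightly worse, and any interface between them is expensive.

We have not determined the exponent of $\log M$. Our proof gives a very small value of $c$, and $c=10^{-5}$ is admissible.

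### 3.2 Algorithmic consequences

The paths in Theorems 1 and 2 depend on $\mu^*$, so they describe the landscape and do not constitute algorithms. The next result concerns moves that can be selected by evaluating the likelihood.

**Theorem 4.** Let $\Theta\subseteq\mathbb R^d$ contain a point within distance $s$ of each true center. From any configuration $\mu$, one center can be moved to a point of $\Theta$ so that $\mathcal L$ increases by at least
$$\frac{F(\mu)-C(1+s^2)}{2M},$$
where $C$ is a universal constant.

Taking $\Theta=\mathbb R^d$ shows that a configuration which no single relocation improves has gap at most $C$. Greedy relocation, interleaved with any number of EM steps, reaches gap $C(1+s^2)+1$ after $O(M\log(2+F(\mu)))$ moves.

A sample of $O(M\log M)$ data points serves as $\Theta$, with $s^2=2d$, with high probability. In particular, on the one-dimensional examples of [11] this procedure reaches a constant gap with polynomially many likelihood evaluations, whereas random restarts of EM need $e^{\Omega(M)}$ runs.

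## 4 Proofs

### 4.1 Proof of Theorem 1

We use three lemmas. Say that $\mu$ is *$\alpha$-close* if, after relabeling, $\mu_i=\mu_i^*$ for all but at most $\alpha M$ indices.

**Lemma 1 (descent).** There are universal $C_0,C_1$ such that the following holds with $\beta=C_1\log M/M$. Let $\mu$ be $\alpha$-close, with $F(\mu)<\infty$.

(a) Within $\{F\le F(\mu)+2\beta\}$, the configuration $\mu$ is joined to a finite configuration $\nu$ that satisfies $F(\nu)\le\min(F(\mu),C_0\alpha^{1/3})$ and $\max_jD_j\lesssim\rho$.

(b) Within $\{F\le\max(F(\mu),C_0\alpha^{1/3})+3\beta\}$, it is joined to a global maximum.

By part (b) we may assume that $M$ is large. By part (a) we may assume that
$$F(\mu)\lesssim1,\qquad\max_jD_j\lesssim\rho. \tag{5}$$
Define the entropies
$$H_i=\mathbb E_{X\sim\mathcal N(\mu_i,I)}\log(1/w_i),\qquad H_j^*=\mathbb E_j\log(1/w_j^*).$$
Put $\delta=\rho^{-1/48}$. Choose $\gamma\asymp\delta^{1/5}$ with $1/\gamma$ an integer, and a multiple $b$ of $\gamma$ with $b\asymp\gamma^{1/3}$.

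The second lemma limits the damage when the interpolation fails.

**Lemma 2 (reserve).** Under (5), there are a *reserve* of at most $4\gamma M$ fitted centers, a set of *tied* true indices, and a random variable $\Delta(J,X)\ge0$ with $\|\Delta\|_{3/2}\lesssim\log^3(1/\gamma)$, such that the following hold.

(a) If $j$ is tied, then $\eta(j)$ is not in the reserve, and $D_j^2+H_j^*+H_{\eta(j)}\lesssim\rho^{1.6}$.

(b) Suppose that $\nu$ contains the reserve and, for each tied $j$, a non-reserve center on the segment $[\mu_{\eta(j)},\mu_j^*]$. Then $\log(p_\mu/p_\nu)\le\Delta$.

The third lemma supplies the switching times.

**Lemma 3 (labels).** Under (5), there are random labels $u_i$ and $u_j^*$, each uniform on $[0,1]$, with the following properties for every $s\in[0,1]$. Put
$$A_s=\sum_iw_i1\{u_i>s\},\qquad B_s=\sum_jw_j^*1\{u_j^*\le s\}.$$

(a) Averaged over the labels, $\mathbb E|A_s+B_s-1|\lesssim\sqrt\delta$.

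(b) For any real numbers $f_i$, we have $\operatorname{Var}\big(\frac1M\sum_if_i1\{u_i\le s\}\big)\lesssim\frac\delta M\sum_if_i^2$. The same holds for the labels $u_j^*$.

(c) If $D_j^2+H_j^*+H_{\eta(j)}\lesssim\rho^{1.6}$, then $1\{u_j^*\le s\}\ne1\{u_{\eta(j)}\le s\}$ with probability $O(\delta)$.

**Fixing the labels.** Call a fitted center an *anchor* if it equals $\eta(j)$ for some tied $j$. Call it *free* if it is neither an anchor nor in the reserve. Replace the label of each tied $j$ by the label of its anchor.

Apply Markov's and Chebyshev's inequalities at the $1+1/\gamma$ multiples $s$ of $\gamma$. The total failure probability is $O(\sqrt\delta/\gamma^2)=o(1)$. We can therefore fix labels for which, at all these times:

- $\mathbb E|A_s+B_s-1|\lesssim\gamma$.
- Among the true centers, the fitted centers and the free centers, the number with label at most $s$ is $s$ times the total, up to $O(\gamma M)$.
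- $\mathbb E[B_s\min(\log r,1)]\ge-O(\sqrt\gamma)$.

For the last item, use Lemma 3(b) with $f_j=\mathbb E_j\min(\log r,1)$, together with (1). The $O(\gamma M)$ indicators changed by relabeling are handled by Cauchy–Schwarz.

**The path.** We treat the centers with label at most $1-b$ in increasing order of label, and never move the reserve.

- A free center is sent to $\infty$.
- An untied true center is occupied by a center brought from $\infty$.
- For an anchor, all but one of its tied true centers are occupied from $\infty$. The anchor then slides to the remaining one.

Two cases ensure that centers are available when they are needed.

*Case 1: there are at least $bM$ free centers.* Before starting, send to $\infty$ all free centers with label above $1-b$. There are at least $(b^2-O(\gamma))M$ of them. Without this step, the number of centers in use would never exceed $(1+O(\gamma))M$. Since $b^2\gg\gamma$, it now never exceeds $M$.

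*Case 2: there are fewer than $bM$ free centers.* Then there are $(1-O(b))M$ anchors, so $(1-O(b))M$ anchors have exactly one tied index. We perform only their slides, and skip all other operations.

In both cases Lemma 2(b) applies along the whole path, and the final configuration is $O(b)$-close.

**The likelihood along the path.** Let $\nu$ be the configuration at a moment when labels in $(s,s+\gamma]$ are being treated, where $s$ is a multiple of $\gamma$. Let $A$ be the total weight $w_i$ of the centers that have not moved. Let $B$ be the total weight $w_j^*$ of the occupied true centers with label at most $s$. These weights, and $r$, always refer to the original $\mu$ and $\mu^*$. Then
$$p_\nu/p^*\ge B+A/r.$$
We have $A\ge A_{s+\gamma}-A_{1-b}$ and $\mathbb E(B_s-B)\lesssim b$. Hence
$$\mathbb E(1-A-B)_+\lesssim b,\qquad \mathbb E[B\min(\log r,1)]\ge-O(\sqrt b).$$

Let $\theta=b^{1/4}$ and $\mathcal G=\{A+B\ge1-\theta^2\}$, so that $\mathbb P(\mathcal G^c)\lesssim\sqrt b$. On $\mathcal G$, either $B\ge1-\theta$ or $A\ge(1-\theta)(1-B)$. Using concavity of the logarithm in the second case, we obtain
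$$\log(p^*/p_\nu)\le(1-B)\log r+2\theta+\theta\log_-r\qquad\text{on }\mathcal G.$$
On $\mathcal G^c$ we have $\log(p^*/p_\nu)\le\log r+\Delta$. Hölder's inequality now gives
$$F(\nu)\le F(\mu)-\mathbb E[B\min(\log r,1)]+\mathbb P(\mathcal G^c)+O(\theta)+\|\Delta\|_{3/2}\,\mathbb P(\mathcal G^c)^{1/3}.$$
The right side is at most $F(\mu)+O(b^{1/7})$.

Finally, Lemma 1(b) with $\alpha=O(b)$ joins the end of the path to a global maximum within $\{F\le F(\mu)+O(b^{1/7})\}$. Since $b$ is a fixed negative power of $\log M$, the theorem follows. ∎

### 4.2 Proof of Theorem 2

Every configuration is $1$-close. If $F(\mu)\ge C_0$, Lemma 1(b) bounds its depth by $3\beta$. ∎

### 4.3 Proof of Theorem 3

Let $n$ be large, $N=n^4$ and $m=18$. In this section $P$ denotes quantities of size $n^{O(1)}$, with exponents that do not depend on the parameter $\tau$. We take $\tau$ to be a sufficiently large negative power of $n$, so that $P\tau^{1/4}\le n^{-14}$ throughout.

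**Construction.** The vectors $(m,\dots,m,t,0,\dots,0)\in\mathbb R^N$, with $0\le t\le m$, form a path of $N$ segments between the two constant vectors $0$ and $m\mathbf 1$. Let $\Gamma\subset\mathbb R^{nN}$ consist of the $n$-tuples of such *blocks* in which at most one block is not constant. Thus $\Gamma$ is the $n$-cube with each edge subdivided into $N$ segments.

Call the endpoints of the segments *nodes*, and the integer points of $\Gamma$ *sites*. If the site $u$ is at position $0<t<m$ on a segment, let $s_u=(-1)^t\binom mt$. If $u$ is a node, let $s_u$ be its degree. Then $(s_u)$ is the sum, over all segments, of the coefficients of an $m$-th finite difference.

Each site carries the 16 true centers
$$\arcsin\big(u/n,\ \tau\epsilon_1,\dots,\tau\epsilon_4,\ \tau s_u\epsilon_5\big),\qquad\epsilon\in\{\pm1\}^5,\quad\textstyle\prod_l\epsilon_l=1,$$
where $\arcsin$ acts coordinatewise. Define $\mu'$ in the same way with $\prod_l\epsilon_l=-1$. Then $M\asymp2^nn^5$ and $d=n^5+5$.

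**The gap of $\mu'$ is small.** Let $\varphi_u$ be the density of the first $nN$ coordinates at site $u$, and let $\varphi$ be the standard normal density on $\mathbb R^5$. Jensen's inequality gives $Mp_{\mu'}\gtrsim\sum_u\varphi_u\otimes\varphi$. Also $M(p^*-p_{\mu'})=\sum_u\varphi_u\otimes d_u$, where
$$d_u(x)=32\,\tau^5s_u\,x_1\cdots x_5\,\varphi(x)$$
up to an error of norm $P\tau^7$ in $L^2(1/\varphi)$.

Split $\sum_us_u\varphi_u$ into $m$-th differences, one for each segment. Each has norm $O(n^{-m})$ in $L^2(1/\varphi_u)$, where $u$ is an interior site of that segment. By Cauchy–Schwarz,
$$F(\mu')\le\int\frac{(p^*-p_{\mu'})^2}{p_{\mu'}}\lesssim\tau^{10}n^{-36}. \tag{6}$$

**Two phases.** Give an arbitrary center $\theta$ the coordinates $(\zeta,y)$ defined by $\sin\theta=(\zeta/n,\tau y)$. For each center of a configuration $\nu$, take the distance in these coordinates to the nearest true center, truncated at 1. Let $\Phi(\nu)$ be the average of these distances. We claim that
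$$\lambda:=\|p_\nu-p^*\|_1\le\tau^5n^{-14}\quad\Longrightarrow\quad\min\{\Phi(\nu),1-\Phi(\nu)\}=O(1/n). \tag{7}$$

This claim proves the theorem. By Pinsker's inequality, (7) applies on $\{F<h\}$, where $h=\frac12\tau^{10}n^{-28}$. Let $\mu$ minimize $F$ on the component of this set that contains $\mu'$. It is a local maximum of $\mathcal L$, and $F(\mu)\le h/2$ by (6).

The function $\Phi$ is continuous, equals 1 at $\mu'$, and vanishes at global maxima. It changes by at most $\frac12$ when $M/2$ centers move. So every path or sequence as in the statement must leave $\{F<h\}$. Since $h=(\log M)^{-O(1)}$, it remains only to prove (7).

*Step 1: most centers are near permitted positions.* Every power of $\sin\theta$ is the expectation of a bounded trigonometric polynomial of $\theta+Z$. Hence a polynomial of bounded degree in $(\zeta/n,\tau y)$ has an unbiased estimator bounded by a constant times the $\ell_1$ norm of its coefficients.

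Write $\zeta_{i,k}$ for coordinate $k$ of block $i$. The sites are the common zeros of
$$\prod_{t=0}^m(\zeta_{i,k}-t),\qquad(m-\zeta_{i,k})\zeta_{i,k+1},\qquad\zeta_{i,1}(m-\zeta_{i,N})\,\zeta_{i',1}(m-\zeta_{i',N})\quad(i\ne i').$$
Let $V_1$ be the sum of the squares of these polynomials.

There is a polynomial $s(\zeta)$ of bounded degree and coefficient norm $P$ with $s(u)=s_u$ at every site. Indeed, on the sites, $s_u$ is a sum of functions of at most two coordinates, and we can interpolate each of them. Put
$$V_2=\sum_{l\le4}(y_l^2-1)^2+\big(y_5^2-s(\zeta)^2\big)^2.$$
Both $V_1$ and $V_2$ vanish at the true centers. Their averages over $\nu$ are therefore at most $P\lambda$ and $O(\lambda\tau^{-4})$, respectively.

Call a center *regular* if $\zeta$ is within $\tau$ of a site $u$, and $y$ is within $\tau^{1/4}$ of a point $\hat y\in\{\pm1\}^4\times\{\pm s_u\}$. An irregular center has $V_1\gtrsim\tau^2$ or $V_2\gtrsim\sqrt\tau$. So the fraction of irregular centers is $O(\sqrt\tau)$.

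*Step 2: local tests.* Say that a family $(f_a)$ of functions on the sites has *cost* $K$ if there are functions $g_a$ of the first $nN$ coordinates such that $\sum_a|g_a|\le K$ pointwise, and
$$\sum_a|\mathbb Eg_a(\theta+Z)-f_a(u)|\le P\tau$$
for every regular center $\theta$ at a site $u$.

By Hoeffding's inequality, thresholding $\sum_k\sin X_{i,k}$ identifies a constant block with error probability $e^{-\Omega(n^2)}$. Take the estimator of a polynomial in block $i$ that vanishes on constant blocks, and multiply it by the indicator of a decoded value of the other blocks. This localizes the polynomial to one edge of the cube. We obtain three families.

(i) The functions equal to $t(m-t)$ on one segment and to zero elsewhere have cost $O(n^7)$.

(ii) The piecewise linear hat functions of the nodes have cost $O(n^7)$. Inside a cube edge, use $(\zeta_{i,k}-\zeta_{i,k+1})/m$. At a cube vertex, use
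$$\prod_i\pi_i+\sum_i(\hat h_i-\pi_i)\prod_{i'\ne i}\pi_{i'}.$$
Here $\pi_i$ indicates that block $i$ decodes to its value at that vertex, and $\hat h_i$ estimates $1-\zeta_{i,1}/m$ or $\zeta_{i,N}/m$ accordingly.

(iii) The indicators of sites have cost $P$. Use interpolation for interior sites, and subtract multiples of these from the hat functions for nodes.

Let $\psi$ be a multilinear monomial in $y$ of degree $k\le5$. Then $|\psi|\lesssim P+V_2$ if $k\le4$, and $|\psi|\lesssim P+V_2/\tau$ if $k=5$. These bounds control the irregular centers. For a family of cost $K$ we conclude that
$$\frac1M\sum_a\Big|\sum_{\text{regular}}f_a(u)\psi(\hat y)-\sum_{\text{true}}f_a(u)\psi(y)\Big|\lesssim K\big(\lambda\tau^{-\max(4,k)}+P\tau^{1/4}\big). \tag{8}$$

*Step 3: most sites have one of two states.* Apply (8) to family (iii) with $k\le4$. The summands are integers, so they all vanish except at $P\tau^{1/4}M$ sites.

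At any other site, the multiplicity function of $\hat y$ on the 5-cube has the same Fourier coefficients up to degree four as the truth. It thus has the form $\frac12+c\prod_l\epsilon_l$. Since it takes nonnegative integer values, $c=\pm\frac12$. Put $\sigma_u=0$ if the site agrees with $\mu^*$, and $\sigma_u=1$ if it agrees with $\mu'$. Put $\sigma_u=0$ at the exceptional sites.

*Step 4: neighboring states agree.* Apply (8) with $\psi=y_1\cdots y_5$ to families (i) and (ii). This gives
$$\sum_a\Big|\sum_u\sigma_us_uf_a(u)\Big|\lesssim n^{-7}M\lesssim2^n/n^2.$$
Each inner sum is a multiple of $1/m$, so only $O(2^n/n^2)$ of them are nonzero.

For family (i), the inner sum is a nonzero multiple of $\sum_{t=0}^{16}\sigma_{t+1}(-1)^t\binom{16}t$. Each of the 17 coefficients is congruent to 1 modulo 17, a device taken from [18]. So the sum vanishes only if $\sigma$ is constant on the interior of the segment.

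Suppose that $\sigma$ has a constant value $\sigma_e$ on the interior of every segment $e$ at a node $x$. Then the inner sum for the hat function of $x$ equals $\sum_{e\ni x}(\sigma_x-\sigma_e)$. It vanishes only if all these values agree.

Degrees are at most $n$, so $\sigma$ is constant along all but $O(2^n/n)$ edges of the cube. A set of at most half the vertices of the cube has at least as many boundary edges as elements. Hence $\sigma$ takes a single value on all but an $O(1/n)$ fraction of the sites. This proves (7). ∎

### 4.4 Proof of Theorem 4

The following estimate is also the basis of Lemmas 1 and 2. It does not depend on the number of centers.

**Lemma 4 (deletion).** For any finite set of centers and any $j$, the total deletion cost $T=\sum_{i\ne\eta(j)}\ell_i$ satisfies
$$\mathbb E_jT^{3/2}\lesssim1+\mathbb E_j\log_+(1/S).$$

Averaging over $j$ and using (1) gives $\mathbb ET^{3/2}\lesssim1+F$.

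We set up the pairing of [9, 12] in the generality needed in the appendix. Let $\mathcal I\subseteq[M]$ be a set of *active* indices, such that $\mu_i=\mu_i^*$ and $\eta(i)=i$ for $i\notin\mathcal I$. The *degree* of $i\in\mathcal I$ is $|\eta^{-1}(i)|$.

To each $j\in\mathcal I$ we assign an active center $i(j)$. If $\eta(j)$ is active and has degree one, let $i(j)=\eta(j)$. The active centers of degree zero are at least half as numerous as the remaining indices $j$. Distribute these indices among them, at most two to each.

Choose $\theta_j\in\Theta$ within distance $s$ of $\mu_j^*$, and put
$$z_j=\frac{\phi_{\theta_j}}{Mp_\mu},\qquad g_j=M\,\mathbb E\log(1+z_j),\qquad c_i=\sum_{j:\,\eta(j)\ne i}\mathbb E_j\ell_i.$$
Moving $i=i(j)$ to $\theta_j$ changes the log-density by
$$\log(1-w_i+z_j)\ge\log(1+z_j)-\min\{\ell_i,\ \log(1+w_i/z_j)\}.$$
The only true center whose nearest center can be $i$ is $j$ itself. For that component, $\mathbb E_j\log(1+w_i/z_j)\le\log2+s+s^2/2$. Therefore $M\mathcal L$ increases by at least
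$$g_j-c_{i(j)}-(1+s+s^2). \tag{9}$$

Now take $\mathcal I=[M]$. Convexity of relative entropy gives $F(\theta)\le s^2/2$ for the configuration $\theta=(\theta_j)$. Hence
$$\sum_jg_j\ge M\,\mathbb E\log(1+p_\theta/p_\mu)\ge M\big(F(\mu)-s^2/2\big).$$
On the other hand,
$$\sum_jc_{i(j)}\le2M\,\mathbb ET\lesssim M(1+F(\mu))^{2/3}.$$
The average of (9) over $j$ is thus at least $\frac12F(\mu)-O(1+s^2)$, as required. ∎

## A Proofs of Technical Lemmas

### A.1 Proof of Lemma 4

For $i\ne\eta(j)$, let $h_i=\xi_i-\log(S-e^{\xi_i})$. This is a concave function of $Z$, and
$$\ell_i=\mathrm{sp}(h_i)\le2w_i+(h_i)_+. \tag{10}$$
The events $\mathcal A_i=\{h_i>0\}=\{w_i>\frac12\}$ are disjoint.

Let $G$ be the distribution function of $\log S$. Put $U=G(\log S)$ and $Y=\log_+(1/S)$. Since $\mathbb P(U\le x)\le x$, it suffices to prove that
$$\mathbb E_j[h_i^{3/2};\mathcal A_i]\lesssim\mathbb E_j[1+Y+\log^3(1/U);\mathcal A_i]. \tag{11}$$

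Fix $i$, and let $D=|v_i|$ and $a=\mathbb P(\mathcal A_i)$. We may assume that $a>0$. We have $h_i\le\xi_i-\xi_{\eta(j)}$, a Gaussian variable with nonpositive mean and standard deviation at most $2D$. In particular, $k=\log(1/a)\ge\log2$.

The event $\mathcal B=\{|\langle Z,v_i\rangle|\le3D\sqrt k\}$ fails with probability at most $a/2$. On $\mathcal A_i\cap\mathcal B$ we have
$$\log S\le x_0:=-\tfrac12D^2+3D\sqrt k+1,$$
and hence $D^2\lesssim k+Y$ there. It follows that
$$aD^2\lesssim\mathbb E_j[k+Y;\mathcal A_i]. \tag{12}$$

*Case $G(x_0)\ge2\sqrt a$.* On $\mathcal B\cap\{\log S\le x_0\}$ we have $h_i>-x_1$, where $x_1=6D\sqrt k+1$. So $\mathbb P(h_i>-x_1)\ge\sqrt a$. By Prékopa's theorem, $x\mapsto\mathbb P(h_i>x)$ is log-concave. Therefore
$$\mathbb P(h_i>x)\le a\,e^{-kx/(2x_1)}\qquad(x\ge0).$$
The left side of (11) is then $O(a(1+D^2/k))$, and (12) applies.

*Case $G(x_0)<2\sqrt a$.* On $\mathcal A_i\cap\mathcal B$ we have $U<2\sqrt a$, so $k\lesssim1+\log(1/U)$ there. The Gaussian bound on $h_i$ shows that the left side of (11) is at most a constant times
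$$a(D\sqrt k)^{3/2}\lesssim a(D^2+k^3).$$
Together with (12), this proves (11). ∎

### A.2 Proof of Lemma 1

Relabel so that $\mu_i=\mu_i^*$ outside a set $\mathcal I$ with $|\mathcal I|\le\alpha M$. We may assume that $\mathcal I$ is nonempty. Moving only the active centers, let $\nu$ minimize $F$ on the component of $\{F<F(\mu)+2\beta\}$ that contains $\mu$.

Then $\nu$ is finite and stationary in the active centers. It is also *stable*: no path of the active centers that lowers $M\mathcal L$ by at most $C_1\log M$ ends at a higher value. The implied constants below do not depend on $C_1$, which is chosen last.

We use the notation of Section 4.4 at $\nu$, with $\theta_j=\mu_j^*$. Let $n_i=M\,\mathbb Ew_i$. Since the inactive true components are part of $p_\nu$, we have
$$\sum_{j\notin\mathcal I}\mathbb E_jw_i\le1. \tag{13}$$

**Step 1: an active center with $n_i\le4$ has $c_i\lesssim\log M$.** The argument is a soft version of the way Hartigan's method breaks ties [16]. Fix $j$ with $\eta(j)\ne i$. Translate $\nu_i$ by a signed distance $x$ along the unit vector $e$ pointing to $\mu_j^*$, and let $\psi(x)$ be the resulting value of $\mathbb E_j\ell_i$.

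The function $\psi$ is log-concave. Indeed, $\log\mathrm{sp}$ is concave, with derivative $\vartheta\in(0,1]$. So the Hessian form of $-\frac12|Z|^2+\log\mathrm{sp}(h_i)$ in the variables $(Z,x)$ is at most
$$-|dZ|^2+\vartheta\big(2\langle e,dZ\rangle\,dx-dx^2\big)\le0,$$
and Prékopa's theorem applies.

Let $t=40\rho$. By Jensen's inequality, the translation changes the log-density by at least $w_i\,(x\langle e,X-\nu_i\rangle-x^2/2)$. By stationarity, it lowers $M\mathcal L$ by at most $n_ix^2/2$. Stability therefore shows that neither $x$ nor $-x$ is an improvement when $0\le x\le2t$. Add these two statements, using the Jensen bound for the components other than $j$ and using $\psi(-x)\ge0$. We get
$$\psi(x)\le2\psi(0)+4x^2\qquad(0\le x\le2t). \tag{14}$$

Write $|v_i|=D_j+g$. If $D_j\ge t$, then (4) gives
$$\psi(g+t)\ge-\tfrac12(D_j-t)^2+\tfrac12D_j^2-2\rho D_j\ge tD_j/4. \tag{15}$$
There are three cases.

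- If $g\ge t$ and $D_j\le g$, then (2) gives $\psi(0)\lesssim M^{-2}$.
- If $t\le g<D_j$, then (2) and (15) give $\psi(g+t)\ge e^{g^2/8}\psi(0)$. Log-concavity yields $\psi(t)\ge e^{t^2/16}\psi(0)$, and (14) gives $\psi(0)\lesssim M^{-2}$.
- If $g<t$, then $\psi(0)\le1+2D_j+t$, so (14) and (15) force $D_j\lesssim t$. Thus $h_i$ is bounded by a centered Gaussian with standard deviation $O(t)$. By (10), $\psi(0)\lesssim t^2\,\mathbb E_jw_i+M^{-2}$.

Summing over $j$ proves the claim.

**Step 2: every active $j$ has $g_j\lesssim\log M$ and $D_j\lesssim\rho$.** While $i=i(j)$ slides to $\mu_j^*$, its value of $\xi$ under $\mathbb E_j$ stays above $\min(\xi_i,0)$, by concavity. So the slide lowers $M\mathcal L$ by at most $c_i+1$. By (9) and stability,
$$c_{i(j)}\lesssim\log M\quad\Longrightarrow\quad g_j\le c_{i(j)}+1. \tag{16}$$
Also $g_j\ge-\mathbb E_j\log S$. By (4), the bound $g_j\lesssim\log M$ therefore implies $D_j\lesssim\rho$.

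Call an active center of degree at most one *light* if $n_i\le4$, and *heavy* otherwise. By Step 1 and (16), the claim holds for each $j$ such that $i(j)$ is light.

Suppose first that some light center $i$ has degree zero, or has degree one with $i=\eta(j)$ and $\mathbb E_jw_i\le1-1/M$. In the latter case, another center $k$ has $\mathbb E_jw_k\ge M^{-2}$. Then $|v_k|\lesssim\rho$ by (2), and (4) gives
$$\mathbb E_j\ell_i\le\log M+\tfrac12|v_k|^2\lesssim\log M.$$
In either case, deleting $i$ lowers $M\mathcal L$ by $O(\log M)$. It can thus be carried to any true center at this cost, and stability gives $g_j\lesssim\log M$ for every $j$.

Otherwise, let $h$ be the number of heavy centers. If $h\ge1$, the sum of their $n_i$ exceeds $4h$. But the indices assigned to them contribute at most $2h$, the other active indices contribute at most $1$, and the inactive ones contribute at most $h$ by (13). Hence $h=0$, and the claim again holds.

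In both cases a light center exists.

**Step 3: the gap of $\nu$.** By (16) and Step 2, $g_j\lesssim1+c_{i(j)}$ for all active $j$. Since $r\le1+\sum_{j\in\mathcal I}z_j$, we obtain
$$MF(\nu)\le\sum_{j\in\mathcal I}g_j\lesssim\alpha M+\sum_{i\in\mathcal I}c_i.$$
Let $W=\sum_{i\in\mathcal I}w_i$. By (13), $\mathbb EW\le2\alpha$. Lemma 4 and Hölder's inequality give
$$\frac1M\sum_{i\in\mathcal I}c_i\le2\,\mathbb EW+\mathbb E[T;W>\tfrac12]\lesssim\alpha^{1/3}(1+F(\nu))^{2/3}.$$
Thus $F(\nu)\le C_0\alpha^{1/3}$, which proves (a).

For (b), move a light center of $\nu$ to an active true center, choosing its own if it has degree one. This raises $F$ by at most $\beta$, and it reduces the number of active indices. Apply (a) again, which restores $F\le C_0\alpha^{1/3}$, and repeat until no index is active. ∎

### A.3 Proof of Lemma 2

Delete each fitted center at an independent exponential time of rate one. Let $S_t$ be the sum of $e^{\xi_i}$ over the set consisting of $\eta(J)$ and the survivors at time $t$. Put $\Delta_t=\log(S/S_t)$ and $f(t)=\mathbb E\Delta_t^{3/2}$, averaging also over the deletions.

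Let $T_t$ be the total deletion cost for this set of centers. Lemma 4 and (5) give
$$\mathbb ET_t^{3/2}\lesssim1+\mathbb E\Delta_t\le1+f(t)^{2/3}.$$
By Hölder's inequality,
$$f'(t)\lesssim\mathbb E\big[\Delta_t^{1/2}T_t+T_t^{3/2}\big]\lesssim(1+f(t))^{7/9}.$$
Hence $f(t)\lesssim(1+t)^{9/2}$.

Take $t=\log(1/\gamma)$. By Markov's inequality, we can fix a realization with at most $3\gamma M$ survivors and $\|\Delta_t\|_{3/2}\lesssim\log^3(1/\gamma)$.

The reserve consists of the survivors, together with $\eta(j)$ for every $j$ such that $\mathbb E_j[\Delta_t+\log_+r]>\rho$. For large $M$ there are fewer than $\gamma M$ such indices. Call $j$ tied if $\eta(j)$ is not in the reserve and
$$\kappa_j:=\mathbb E_j\log(1/w_{\eta(j)})\le\rho^{1.1}.$$

*Proof of (a).* For tied $j$,
$$H_j^*+\tfrac12D_j^2=\kappa_j+\mathbb E_j\log r\le2\rho^{1.1}.$$
The function $\log(1/w_{\eta(j)})$ is convex in $x$, with gradient $\sum_iw_i(\mu_i-\mu_{\eta(j)})$. Under $\mathcal N(\mu_{\eta(j)},I)$ this gradient has mean norm $O(\rho)$, by (3) applied at the point $\mu_{\eta(j)}$. Hence
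$$H_{\eta(j)}\le\kappa_j+O(\rho D_j)\lesssim\rho^{1.6}.$$

*Proof of (b).* If $\eta(j)$ is in the reserve, take $\Delta=\Delta_t$.

If $j$ is tied, any center on the segment has $\xi\ge\min(\xi_{\eta(j)},0)$. We can then take $\Delta=\Delta_t+(\xi_{\eta(j)})_+$. The last term has exponential tails, since $\mathbb E_je^{\xi_{\eta(j)}}=1$.

In the remaining case, $\kappa_j>\rho^{1.1}$ and $\mathbb E_j\Delta_t\le\rho$. Let $S^\circ$ be the sum of $e^{\xi_i}$ over the survivors within distance $C\rho$ of $\mu_j^*$, and put $V=\log S^\circ-\xi_{\eta(j)}$. For a large constant $C$, estimate (2) bounds the contribution of the other survivors and gives
$$\mathbb E_j\,\mathrm{sp}(V)\ge\kappa_j-\rho-1.$$
In particular $S^\circ\ne0$. Since $V$ is $O(\rho)$-Lipschitz in $Z$, it follows that $\mathbb E_jV\ge\rho^{1.1}/2$. By Gaussian concentration, $\mathrm{sp}(-V)$ then has bounded moments. Take $\Delta=\Delta_t+\mathrm{sp}(-V)$. ∎

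### A.4 Proof of Lemma 3

We first consider centers that lie in a ball. Take nonempty sets of at most $M$ fitted centers and at most $M$ true centers, all of norm at most $R$, where $R\ge1$. Let $p$ and $p^*$ be the corresponding sums of densities divided by $M$. Compute weights and entropies within each of the two sets.

Lift each center to
$$\tilde\mu=(\mu,\sqrt{2H}\,e),$$
where $H$ is its entropy and the vectors $e$ are orthonormal, one for each fitted or true center. Given $x$, draw $K,K'$ from $w(x)$ and $J,J'$ from $w^*(x)$, all independently.

**Lemma 5.** Let $k\ge1$. There is a function $\varrho(x)$ such that each of
$$|\tilde\mu_K-\tilde\mu_{K'}|^2,\qquad|\tilde\mu^*_J-\tilde\mu^*_{J'}|^2,\qquad|\tilde\mu^*_J-\tilde\mu_K|^2$$
equals $\varrho(x)$ up to an error of $L^1$ norm $O(R^{7/4}k)$, under the measure $p^*(x)\,1\{|\log(p^*/p)|\le k\}\,dx$.

The proof is in Section A.5. We now reduce to this setting by a standard random partition [4], and define the labels by random projections, as in [7].

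**Construction.** Let $R_0=\rho/\delta^2$. Choose a maximal family of disjoint balls of radius $R_0$, each containing at least $\delta M$ of the $2M$ centers. There are at most $2/\delta$ of them. Enlarge them to a common radius $R$, uniform on $[3R_0,4R_0]$. Assign each center to the first enlarged ball that contains it, and otherwise to a remainder piece. Two centers at distance $x$ fall in different pieces with probability $O(\delta x/\rho)$.

Give each piece an independent uniform offset $U$ and an independent standard Gaussian vector $\mathbf g$. The label of a center is
$$U+\frac{\langle\mathbf g,\tilde\mu\rangle}{\delta\rho}\bmod1\quad\text{in a ball},\qquad U+\frac{\delta\langle\mathbf g,\mu\rangle}\rho\bmod1\quad\text{in the remainder}.$$
The lift is computed within the piece. Restricting to a piece can only decrease the entropies.

*Proof of (c).* The two centers fall in different pieces with probability $O(\delta)$. Otherwise, their labels differ modulo one by a Gaussian whose standard deviation is $O(\rho^{0.8}/(\delta\rho))$ in a ball and $O(\delta)$ in the remainder. Both are $O(\delta)$.

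*Proof of (b).* Condition on the partition. Labels in different pieces are independent. Within a piece, the covariance of two indicators is $O(\delta)$ whenever the Gaussian difference of their labels has standard deviation $\Omega(1/\delta)$.

For each center, this leaves at most $\delta M$ exceptional centers of the same kind. In the remainder, this follows from maximality of the family. In a ball, suppose that $\sqrt M$ centers of the same kind and piece lie within $\rho/2$ of the given one. Then Jensen's inequality gives $H\ge\frac12\rho^2-\frac18\rho^2$, so its lift is at distance $\Omega(\rho)$ from every other lift.

Each row of the covariance matrix therefore has $\ell_1$ norm $O(\delta M)$, which proves (b).

*Proof of (a).* Draw $K$ from $w(X)$. By (3), $\mu_J^*$ and $\mu_K$ lie in different pieces with probability $O(\delta)$. Using also (1), we may discard an event of probability $O(\sqrt\delta)$ and assume that $|\log r|\le1/\delta$ and that one piece carries all but $\sqrt\delta$ of both posteriors. Replacing the posteriors by those of this piece changes $A_s+B_s$ by $O(\sqrt\delta)$.

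The remainder piece contributes $O(\delta)$, because the labels of $J$ and $K$ differ by $O(\delta)$ on average.

Now consider a ball. Let $\pi_{ab}$ be the probability that the labels of centers $a$ and $b$ are both at most $s$. It is a $1/(\delta\rho)$-Lipschitz function of their lifted distance. Given $x$, the mean over the labels of $(A_s+B_s-1)^2$ equals the posterior mean of
$$\pi_{JJ'}+\pi_{KK'}-2\pi_{JK}.$$
On the event under consideration, the true density is at most twice that of the piece, and the log-ratio for the piece is at most $k=2/\delta$ in absolute value. By Lemma 5, the total contribution of all balls to the mean square is at most a constant times
$$\frac1\delta\cdot\frac{(R^{7/4}k)^{1/2}}{\delta\rho}\lesssim\rho^{-1/8}\delta^{-5}=\delta.$$
This proves (a). ∎

### A.5 Proof of Lemma 5

For two draws from the true posterior, Step 2 below is an instance of overlap concentration in Bayesian inference (see [3]). We need it also for the fitted posterior. The lift is chosen so that the norms concentrate as well.

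Let
$$\Lambda(x)=\log\sum_ie^{\langle x,\mu_i\rangle-|\mu_i|^2/2}.$$
The posterior mean is $\mathbf m=\nabla\Lambda$, and the posterior covariance is $\Sigma=\nabla^2\Lambda$. Define the starred quantities likewise, and put $t=\Lambda^*-\Lambda=\log(p^*/p)$.

Let $\chi(t)=\min(1,e^{2(k-|t|)})$. It suffices to work with the measure $dQ=\chi(t)\,p^*dx$, which has mass at most one.

Suppose that $0\le\omega\le2e^k$ and $\int\omega p\le1$. Suppose also that each $Y_i$ is $O(R)$-Lipschitz and has mean zero under $\phi_{\mu_i}$. Truncating at $CR\sqrt k$ and using Gaussian concentration gives
$$\frac1M\sum_i\int\omega\,|Y_i|\,\phi_{\mu_i}\lesssim R\sqrt k. \tag{17}$$
This applies to $\omega=\chi(t)e^t$, for which $\omega p\,dx=dQ$. The starred version applies to $\omega=\chi(t)$.

**Step 1: the posterior means agree.** Let
$$\Psi(t)=\int_{-\infty}^t\chi(s)\,ds\le3k,\qquad\Xi(t)=\int_{-\infty}^te^s\chi(s)\,ds\le\min(e^t,2e^k).$$
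Since $\nabla t=\mathbf m^*-\mathbf m$, integration by parts gives
$$\int|\mathbf m^*-\mathbf m|^2dQ=\frac1M\sum_j\int\langle\mu_j^*,x-\mu_j^*\rangle\,\Psi(t)\,\phi_{\mu_j^*}-\frac1M\sum_i\int\langle\mu_i,x-\mu_i\rangle\,\Xi(t)\,\phi_{\mu_i}.$$
The first term is $O(Rk)$, and the second is $O(R\sqrt k)$ by (17). Hence
$$\int|\mathbf m^*-\mathbf m|^2dQ\lesssim Rk. \tag{18}$$

**Step 2: the overlaps concentrate.** Let $\omega=\chi(t)e^t$, so that $|\nabla\omega|\le3\omega|\mathbf m^*-\mathbf m|$. We have $\sum_iw_i\,\mu_i^\top\Sigma\mu_i=\|\Sigma\|_F^2+\mathbf m^\top\Sigma\,\mathbf m$. Integrating by parts in the direction $\mu_i$ gives
$$\int\big(\|\Sigma\|_F^2+\mathbf m^\top\Sigma\,\mathbf m\big)dQ=\frac1M\sum_i\int\langle\mathbf m,\mu_i\rangle\big(\omega\langle\mu_i,x-\mu_i\rangle-\langle\mu_i,\nabla\omega\rangle\big)\phi_{\mu_i}.$$
By (17) and (18), this is $O(R^{7/2}\sqrt k)$. The same argument applies to the starred quantities.

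Given $x$, the variance of $\langle\mu_K,\mu_{K'}\rangle$ is $\|\Sigma\|_F^2+2\,\mathbf m^\top\Sigma\,\mathbf m$. The variance of $\langle\mu_J^*,\mu_K\rangle$ is
$$\langle\Sigma,\Sigma^*\rangle+\mathbf m^\top\Sigma^*\mathbf m+\mathbf m^{*\top}\Sigma\,\mathbf m^*.$$
The latter is at most a constant times the sum of the two integrands just estimated and $R^2|\mathbf m^*-\mathbf m|^2$. The conditional means of the three overlaps differ by $O(R|\mathbf m^*-\mathbf m|)$. Hence all three overlaps equal $|\mathbf m^*|^2$ up to $O(R^{7/4}k)$ in $L^1(Q)$.

**Step 3: the lifted norms concentrate.** Since $\log(1/w_i)=\Lambda-\langle x,\mu_i\rangle+\frac12|\mu_i|^2$, we have
$$|\tilde\mu_i|^2=|\mu_i|^2+2H_i=2\int\Lambda\,\phi_{\mu_i}.$$
The function $\Lambda$ is $R$-Lipschitz, and $\int|t|\,dQ\lesssim k$. By (17), both $|\tilde\mu_K|^2$ and $|\tilde\mu_J^*|^2$ therefore equal $2\Lambda^*(x)$ up to $O(Rk)$ in $L^1(Q)$.

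Finally, lifting changes an overlap only when the two indices coincide. For the fitted centers, the mean change is $2\int\sum_iw_i^2H_i\,dQ$, and
$$\sum_iw_i^2H_i\le1+\sum_iw_i\,\big|H_i-\log(1/w_i)\big|.$$
The integral is $O(R\sqrt k)$ by (17), and the same holds for the true centers. The lemma follows with $\varrho=4\Lambda^*-2|\mathbf m^*|^2$. ∎
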